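# Sharp Orders of Smoothness for Conditional Expectation Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $\Gamma(\lambda)=\mathbf{E}[Z\cdot\varphi(\mathbf{E}[Y|\lambda(X)])]$, where $\mathbf{E}[Y|X]$ and $\mathbf{E}[Z|X]$ are bounded, $\varphi$ is sufficiently smooth, and the indices $\lambda(X)$ have uniformly bounded densities on $[0,1]^k$. Song (2012) asserted, for $k=1$ and under further conditions, that $\Gamma$ has a uniform modulus of continuity of order 2. This paper shows that those conditions do not even imply continuity, and finds the correct moduli. For $k=1$, it gives an optimal bound that requires no smoothness of the regressions of $Y$ and $Z$ on the index. For every $k$, if these regressions are uniformly Hölder of order $\beta$, the order of $\Gamma$ is $\min\{2\beta/(1+\beta),1\}$. For $\beta\ge2$, order 2 holds after subtracting the average of the first variations at the two indices being compared. This order rises to $3\beta/(1+\beta)$ if the densities are also bounded below. All the orders are best possible in the worst case.

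*Keywords and Phrases:* Conditional Expectation Functionals, Generated Regressors, Modulus of Continuity, Total Variation, Trapezoidal Rule

*AMS Classifications:* 60, 62

## 1 Introduction

Fix integrable random variables $Y$ and $Z$, a random vector $X\in\mathbf{R}^d$, and a map $\varphi:\mathbf{R}\to\mathbf{R}$. On a class $\Lambda$ of Borel maps $\lambda:\mathbf{R}^d\to\mathbf{R}^k$, called indices, consider the conditional expectation functional
$$\Gamma(\lambda)\equiv\mathbf{E}\left[Z\cdot\varphi(\mathbf{E}[Y|\lambda(X)])\right].$$
We study how much $\Gamma$ changes when $\lambda$ is perturbed in the supremum norm, as happens when an index is replaced by an estimate.

**Definition 1:** The *modulus* of a map $R:\Lambda\times\Lambda\to\mathbf{R}$ is
$$\omega(\eta)\equiv\sup\{|R(\lambda_1,\lambda_2)|:\lambda_1,\lambda_2\in\Lambda,\ \|\lambda_1-\lambda_2\|_\infty\le\eta\}.$$
The map $R$ has *order* $\alpha$ if $\omega(\eta)=O(\eta^\alpha)$ as $\eta\downarrow0$.

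Theorem 1 of Song (2012) states that, for $k=1$ and under Assumptions 1–2 of that paper, the increment $\Gamma(\lambda_2)-\Gamma(\lambda_1)$ has order 2. Song (2014) builds on this statement. As it stands the theorem is false, and so it cannot literally be strengthened: Example 1 below satisfies all its assumptions, and yet $\Gamma$ is discontinuous. This leaves open what the true modulus is, and in what form a bound of order 2 holds.

Boylan (1971) and Rogge (1974) studied the dependence of conditional expectations on the σ-field. Discontinuity is known for related functionals, such as the minimum mean square error (Wu and Verdú (2012)) and the expected calibration error (Chidambaram et al. (2024)). The closest earlier work concerns generated regressors. Hahn and Ridder (2013) computed the derivative of functionals like $\Gamma$ along regular parametric paths, and Escanciano and Pérez-Izquierdo (2026) extended the calculation. That derivative is generally nonzero, which already speaks against order 2. To control remainders, Mammen, Rothe and Schienle (2012, Assumption 4) and Wu et al. (2026, Assumption 3) assume that a conditional mean depends on the index in a Lipschitz manner. We make no assumption of this kind.

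This paper has two main results. Both assume bounded $\mathbf{E}[Y|X]$ and $\mathbf{E}[Z|X]$, bounded index densities on $[0,1]^k$, and some smoothness of $\varphi$. Theorem 1 bounds the modulus for $k=1$ by a total variation approximation error of the regressions on the index. Up to a constant, the bound is attained for every normalized regression function and at every scale.

Theorem 2 treats every $k$ when these regressions are uniformly Hölder of order $\beta$. It gives the exact worst-case orders of the increment and, for $\beta>1$, of the errors in its tangent and trapezoidal approximations. For the tangent approximation the order is below 2 for every $\beta$. For the trapezoidal approximation it reaches 2 precisely when $\beta\ge2$, and it exceeds 2 when $\beta>2$ and the densities are bounded below. Neither theorem requires $\lambda$, $\mathbf{E}[Y|X]$ or $\mathbf{E}[Z|X]$ to be continuous in $X$, and the constants do not depend on $d$.

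## 2 Main Results

Write $|\cdot|$ for the Euclidean norm, and put $Q\equiv[0,1]^k$, $V\equiv(\mathbf{E}[Y|X],\mathbf{E}[Z|X])^\top$ and $\Phi(y,z)\equiv z\varphi(y)$. The *link* of $\lambda$ is a Borel map $\mu_\lambda:\mathbf{R}^k\to\mathbf{R}^2$ with $\mu_\lambda(\lambda(X))=\mathbf{E}[V|\lambda(X)]$. Thus $\Gamma(\lambda)=\mathbf{E}\Phi(\mu_\lambda(\lambda(X)))$.

For $\beta>0$, let $m$ be the largest integer strictly below $\beta$. The class $\mathcal{H}(\beta,L)$ consists of the real functions on $\mathbf{R}^k$ whose partial derivatives of orders $0,\dots,m$ are bounded by $L$, and whose partial derivatives of order $m$ are $(\beta-m)$-Hölder with constant $L$. Note that $\mathcal{H}(\beta,L)\subset\mathcal{H}(\beta',CL)$ for $\beta'<\beta$.

**Assumption 1:** (i) Each $\lambda(X)$, $\lambda\in\Lambda$, lies in $Q$ almost surely and has a density $f_\lambda\le\bar c$.
(ii) $V\in[-1,1]^2$ almost surely.
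(iii) $\varphi$ has a locally Lipschitz derivative.

**Assumption 2:** For some $\beta>0$ and $L\ge1$, each link has a version with both components in $\mathcal{H}(\beta,L)$.

**Assumption 3:** For some $\underline c>0$, $f_\lambda\ge\underline c$ on $Q$ for all $\lambda\in\Lambda$.

For $k=1$, Assumption 1(i)(ii) is Assumption 1 of Song (2012). Assumptions 2 and 3 are used only where stated. Assumption 2 constrains each link separately, and with $\beta=2$ it is akin to Assumption G2(ii) of Song (2014). Constants $C,c>0$ may change from line to line, and depend only on $k,\beta,L,\bar c,\underline c$ and $\varphi$.

The following family refutes the theorem of Song (2012), and it will also supply our lower bounds.

**Example 1:** Let $X=(U,W)$ be uniform on $S\equiv[0,1]\times[-1,1]$, let $Y=Z=W$, and let $\varphi(y)=y$. Let $\mathcal{G}$ be the set of Borel functions $g:[0,1]\to[-1/6,1/6]$ with $\int_0^1g=0$. For $g\in\mathcal{G}$ put $G(t)\equiv3\int_0^tg$. For $|w|\le1$, the map $t\mapsto t+wG(t)$ is a bijection of $[0,1]$ with slopes in $[1/2,3/2]$. Define $\lambda^g(u,w)$ on $S$ as the solution $t$ of
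$$t+wG(t)=u,$$
and set $\lambda^g=0$ off $S$. In particular, $\lambda^0(X)=U$.

With $T=\lambda^g(X)$, the pair $(T,W)$ has density $(1+3wg(t))/2$. Hence $T$ is uniform on $[0,1]$, and
$$\mathbf{E}[W|T]=g(T),\qquad\mathbf{E}[W^2|T]=\tfrac13,\qquad\Gamma(\lambda^g)=\int_0^1g^2.\tag{1}$$
The lower bound on the slopes gives, for $g,\tilde g\in\mathcal{G}$,
$$\|\lambda^g-\lambda^{\tilde g}\|_\infty\le6\sup_t\Big|\int_0^t(g-\tilde g)\Big|.\tag{2}$$

In the absence of discrete covariates, Assumption 2 of Song (2012) makes three demands. The first two are that $V$ be Lipschitz in $X$ and that $\varphi$ have two bounded derivatives, and both clearly hold. The third is that, in the Hausdorff distance $d_H$,
$$d_H(\lambda^{-1}(I_1)\cap S,\lambda^{-1}(I_2)\cap S)\le C\,d_H(I_1,I_2)$$
for all bounded intervals $I_1\subset I_2$ with $\lambda^{-1}(I_1)\cap S\ne\varnothing$. To check this, let $(u,w)\in S$ and $t=\lambda^g(u,w)\in I_2$. Since $I_1$ is an interval meeting $[0,1]$, the distance from $t$ to $I_1\cap[0,1]$ is at most $d_H(I_1,I_2)$. For $t'\in I_1\cap[0,1]$, the point $(t'+wG(t'),w)\in S$ has index $t'$ and lies within $\frac32|t-t'|$ of $(u,w)$. So the demand is met with $C=3/2$.

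Thus $\{\lambda^g:g\in\mathcal{G}\}$ satisfies all the assumptions of Song (2012). However, for $g(t)=\cos(2\pi nt)/6$, (1) and (2) give
$$\|\lambda^g-\lambda^0\|_\infty\le\frac1{2\pi n},\qquad\Gamma(\lambda^g)-\Gamma(\lambda^0)=\frac1{72}.$$
Therefore $\Gamma$ is discontinuous at $\lambda^0$. ■

The argument of Song (2012) breaks down in its Lemma 1, where an infimum and a supremum are interchanged. Contrary to that lemma, a uniform variable has conditional means $1/2$ and $1/4$ on the sets $[0,1]$ and $[0,1/2]\cup\{i/n:0\le i\le n\}$, although their Hausdorff distance is at most $1/n$.

Next we give two settings in which Assumption 2 can be checked.

**Example 2:** (i) Let $X$ be uniform on the unit ball of $\mathbf{R}^d$, $d\ge2$, and let $V$ be a polynomial in $X$. Take $\lambda(x)=(1+\gamma^\top x)/2$ on the ball, for $|\gamma|=1$. Given $\gamma^\top X=t$, $X$ is distributed as $t\gamma+\sqrt{1-t^2}\,\zeta$, with $\zeta$ uniform on the unit ball of $\gamma^\perp$. The odd moments of $\zeta$ vanish, so the links are polynomials on $[0,1]$ with bounded degrees and coefficients. Assumptions 1(i) and 2 hold for every $\beta$, while Assumption 3 fails.

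(ii) Let $X=(U,W)$, with $U$ uniform on $[0,1]$ and independent of an arbitrary random vector $W$. Let $V=v(U,W)$, and let $\lambda(\cdot,w)$ be the inverse of an increasing differentiable bijection $H_\lambda(\cdot,w)$ of $[0,1]$. Suppose that $v(\cdot,w)$ and $\partial_tH_\lambda(\cdot,w)$ have uniformly bounded Hölder norms of order $\beta$, and that $\partial_tH_\lambda\ge\underline c$. Then
$$f_\lambda(t)=\mathbf{E}[\partial_tH_\lambda(t,W)],\qquad f_\lambda(t)\mu_\lambda(t)=\mathbf{E}[v(H_\lambda(t,W),W)\,\partial_tH_\lambda(t,W)].$$
Hence Assumptions 1(i), 2 and 3 hold, with only measurability required in $w$. ■

From now on, take $\lambda_1,\lambda_2\in\Lambda$ with $\|\lambda_1-\lambda_2\|_\infty\le\eta$, and write $T_i\equiv\lambda_i(X)$, $\mu_i\equiv\mu_{\lambda_i}$ and $h\equiv T_2-T_1$. Under Assumption 2 we use the versions of the links given there. Otherwise we set $L=1$ and fix any versions with values in $[-1,1]^2$. In either case the links take values in $\mathcal{B}\equiv[-L,L]^2$.

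For a continuously differentiable $F$ on $\mathbf{R}^2$, define
$$\ell_F(v,a)\equiv F(a)+\nabla F(a)^\top(v-a),\qquad D_F(v,a)\equiv F(v)-\ell_F(v,a).$$
Since $\ell_F$ is affine in $v$, every Borel map $u:\mathbf{R}^k\to\mathcal{B}$ satisfies
$$\mathbf{E}F(\mu_i(T_i))=\mathbf{E}\ell_F(V,u(T_i))+\mathbf{E}D_F(\mu_i(T_i),u(T_i)),\qquad i=1,2.\tag{3}$$
For convex $F$, this is the familiar optimality of conditional expectations under Bregman loss (Banerjee, Guo and Wang (2005)).

**Lemma 1:** *Under Assumption 1, for all Borel maps $u_1,u_2:\mathbf{R}^k\to\mathcal{B}$,*
$$|\Gamma(\lambda_2)-\Gamma(\lambda_1)|\le C\sum_{i=1}^2\Big\{\mathbf{E}|\mu_i(T_i)-u_i(T_i)|^2+\mathbf{E}|u_i(T_2)-u_i(T_1)|\Big\}.$$

**Proof:** Let $F$ be convex with a Lipschitz gradient on $\mathcal{B}$. On $\mathcal{B}\times\mathcal{B}$ we have $0\le D_F(v,a)\le C|v-a|^2$, and $\ell_F$ is Lipschitz. Applying (3) with $u=u_1$ for both values of $i$ gives
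$$\mathbf{E}F(\mu_1(T_1))-\mathbf{E}F(\mu_2(T_2))\le C\,\mathbf{E}|\mu_1(T_1)-u_1(T_1)|^2+C\,\mathbf{E}|u_1(T_2)-u_1(T_1)|.$$
Exchanging the subscripts bounds the opposite difference. Finally, if $M$ is a Lipschitz constant of $\nabla\Phi$ on $\mathcal{B}$, then $\Phi$ is the difference of two such functions $F$, namely $\Phi+M|\cdot|^2/2$ and $M|\cdot|^2/2$. ■

For a bounded Borel function $g$ on $[0,1]$, define
$$K(g,\eta)\equiv\inf_{v\text{ Lipschitz}}\Big\{\int_0^1(g-v)^2+\eta\int_0^1|v'|\Big\}.$$
When $k=1$, let $\kappa(\eta)$ be the supremum of $K(g,\eta)$ over the components $g$ of all the links $\mu_\lambda$, $\lambda\in\Lambda$.

**Theorem 1:** (i) *If $k=1$ and Assumption 1 holds, then the modulus $\omega_0$ of $\Gamma(\lambda_2)-\Gamma(\lambda_1)$ satisfies $\omega_0(\eta)\le C\kappa(\eta)$ for all $\eta>0$.*

(ii) *For every $g\in\mathcal{G}$, the family in Example 1 has a subclass $\Lambda$ containing $\lambda^g$ such that, for all $\eta>0$,*
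$$\kappa(\eta)=K(g,\eta)\quad\text{and}\quad\omega_0(\eta)\ge\kappa(\eta)/3.$$

Part (ii) shows that the bound in (i) cannot be improved by adding the remaining assumptions of Song (2012). Its proof uses the known duality between total variation penalties and taut strings (see Mammen and van de Geer (1997)), which we derive in the form needed.

**Proof:** (i) Truncating $v$ to $[-1,1]$ increases neither integral in $K(g,\eta)$ when $|g|\le1$. Moreover, $\mathbf{E}(g-v)^2(T_i)\le\bar c\int_0^1(g-v)^2$ and
$$\mathbf{E}|v(T_2)-v(T_1)|\le\int_0^1|v'(t)|\,P\{|T_1-t|\le\eta\}\,dt\le2\bar c\eta\int_0^1|v'|.$$
Now apply Lemma 1 and optimize over each component of $u_1$ and $u_2$.

(ii) We work in $L^2(0,1)$. For $s\ge0$, let $\mathcal{A}_s$ be the closed convex set of all $p$ with $\int_0^1p=0$ and $\sup_t|\int_0^tp|\le s$. Let $p_s$ be the projection of $g$ onto $\mathcal{A}_s$, and put $g_s\equiv g-p_s$. For Lipschitz $v$, integration by parts gives $\langle v,p_s\rangle\le s\int|v'|$, so that
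$$\|g-v\|^2+2s\int|v'|\ge\|g\|^2-\|g_s\|^2+\|v-g_s\|^2.\tag{4}$$

Let $s>0$. The projection satisfies $\langle g_s,p\rangle\le\langle g_s,p_s\rangle$ for all $p\in\mathcal{A}_s$. Taking $p=sb'$, with $b\in C_c^1(0,1)$ and $|b|\le1$, shows that the essential total variation of $g_s$ is at most $\langle g_s,p_s\rangle/s$. Extending $g_s$ by its limits at the endpoints and mollifying, we obtain Lipschitz functions $v_n\to g_s$ with $s\int|v_n'|\le\langle g_s,p_s\rangle$. Along $v_n$, the upper limit of the left side of (4) is at most $\|p_s\|^2+2\langle g_s,p_s\rangle=\|g\|^2-\|g_s\|^2$. Hence
$$K(g,2s)=\|g\|^2-\operatorname{dist}(g,\mathcal{A}_s)^2.\tag{5}$$
The truncations of $v_n$ to $[-1/6,1/6]$ also form a minimizing sequence, so by (4) they too converge to $g_s$. Thus $g_s$ has a version in $\mathcal{G}$.

Take $\Lambda\equiv\{\lambda^{g_s}:s\ge0\}$, and note that $g_0=g$. By (1), (2) and (5), $\|\lambda^g-\lambda^{g_s}\|_\infty\le6s$ and $\Gamma(\lambda^g)-\Gamma(\lambda^{g_s})=K(g,2s)$. Therefore
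$$\omega_0(\eta)\ge K(g,\eta/3)\ge K(g,\eta)/3.$$

It remains to compute $\kappa$. The function $e(s)\equiv\operatorname{dist}(g,\mathcal{A}_s)^2$ is convex, because $\{(s,p):p\in\mathcal{A}_s\}$ is a convex set. Also $p_s+\mathcal{A}_r\subset\mathcal{A}_{s+r}$. Applying (5) to $g_s$, we find for $r>0$ that
$$K(g_s,2r)\le e(s)-e(s+r)\le e(0)-e(r)=K(g,2r).$$
Hence $\kappa=K(g,\cdot)$. ■

To go beyond order 1, the first variation of $\Gamma$ must be taken into account. Suppose that Assumption 2 holds with $\beta>1$ and that $\varphi$ is twice continuously differentiable. With $T=\lambda(X)$ and $\dot\mu_\lambda$ the $2\times k$ Jacobian of $\mu_\lambda$, define
$$\psi_\lambda\equiv\dot\mu_\lambda(T)^\top\,\nabla^2\Phi(\mu_\lambda(T))\,\{V-\mu_\lambda(T)\}.$$
This is the form that the derivative of Hahn and Ridder (2013) takes for $\Gamma$. Let $\omega_0,\omega_1,\omega_2$ be the moduli of
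$$\begin{aligned}
R_0(\lambda_1,\lambda_2)&\equiv\Gamma(\lambda_2)-\Gamma(\lambda_1),\\
R_1(\lambda_1,\lambda_2)&\equiv\Gamma(\lambda_2)-\Gamma(\lambda_1)-\mathbf{E}[\psi_{\lambda_1}^\top h],\\
R_2(\lambda_1,\lambda_2)&\equiv\Gamma(\lambda_2)-\Gamma(\lambda_1)-\tfrac12\mathbf{E}[(\psi_{\lambda_1}+\psi_{\lambda_2})^\top h].
\end{aligned}$$
The main step in bounding them is to show that smooth links of nearby indices must be close to each other. This is done in the next lemma, whose proof is deferred to the appendix. Let $\Delta\equiv\mu_2-\mu_1$, and let $\mathcal{D}$ consist of the two components of $\Delta$ and their sum.

**Lemma 2:** *Let Assumptions 1–2 hold with $\beta>1$, and let $\eta\in(0,1]$ and $\delta\in\mathcal{D}$.*

(i) *If $\beta\le3$, then $\mathbf{E}\delta(T_2)^2\le C\eta^{2\beta/(1+\beta)}$.*

(ii) *If $\beta\le2$, then $\mathbf{E}|\delta(T_2)^2-\delta(T_1)^2|+\mathbf{E}|\delta(T_2)|^3\le C\eta^\beta$.*

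(iii) *If Assumption 3 holds, then $\sup_Q|\partial^\nu\delta|\le C\eta^{(\beta-|\nu|)/(1+\beta)}$ for every multi-index $\nu$ of order $|\nu|<\beta$.*

**Theorem 2:** *Let $k\ge1$. For $R_1$ and $R_2$, suppose that $\beta>1$ and that $\varphi''$ exists and is locally Lipschitz. For the last entry of the second row below, suppose also that $\varphi'''$ exists and is locally Lipschitz.*

(i) *For $j=0,1,2$ and all $\eta\in(0,1]$, we have $\omega_j(\eta)\le C\eta^\alpha$, where $\alpha$ is given by the following table.*

| | $R_0$ | $R_1$ | $R_2$ |
|---|---|---|---|
| Assumptions 1–2 | $\min\{\frac{2\beta}{1+\beta},1\}$ | $\min\{\frac{2\beta}{1+\beta},\frac32\}$ | $\min\{\beta,2\}$ |
| Assumptions 1–3 | $\min\{\frac{2\beta}{1+\beta},1\}$ | $\frac{2\beta}{1+\beta}$ | $\min\{\beta,\frac{3\beta}{1+\beta}\}$ |

(ii) *For each entry, each $k$ and each admissible $\beta$, there exist $X,Y,Z,\varphi,\Lambda$ satisfying the hypotheses of that entry such that $\omega_j(\eta)\ge c\eta^\alpha$ for all small $\eta$.*

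In particular, under Assumptions 1–2 with $\beta\ge2$ and with $\varphi''$ locally Lipschitz, the conclusion of Song (2012) holds if and only if $\mathbf{E}[(\psi_{\lambda_1}+\psi_{\lambda_2})^\top h]$ has order 2. At $\beta=2$, the exact orders of $R_0$, $R_1$ and $R_2$ are $1$, $4/3$ and $2$.

**Proof of (i):** *Bound for $R_0$.* If $\beta\ge1$, take $u_i=\mu_i$ in Lemma 1. If $\beta<1$, let $u_i$ be a mollification of $\mu_i$ at scale $r$. Then $|u_i-\mu_i|\le Cr^\beta$, and $u_i$ has Lipschitz constant at most $Cr^{\beta-1}$. Lemma 1 gives $|R_0|\le C(r^{2\beta}+\eta r^{\beta-1})$, and we choose $r=\eta^{1/(1+\beta)}$.

*Bound for $R_1$.* Define the random functions $A_i(t)\equiv\ell_\Phi(V,\mu_i(t))$. Their gradients are
$$\nabla A_i(t)=\dot\mu_i(t)^\top\nabla^2\Phi(\mu_i(t))\{V-\mu_i(t)\}.$$
Thus $\nabla A_i(T_i)=\psi_{\lambda_i}$. With $b\equiv\min\{\beta,2\}$, the map $\nabla A_i$ is $(b-1)$-Hölder with a nonrandom constant. Hence both
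$$\rho_1\equiv A_1(T_2)-A_1(T_1)-\psi_{\lambda_1}^\top h\quad\text{and}\quad\rho_2\equiv A_2(T_1)-A_2(T_2)+\psi_{\lambda_2}^\top h$$
are bounded in absolute value by $C\eta^b$. Put $D_2\equiv D_\Phi(\mu_2(T_2),\mu_1(T_2))$ and $D_1\equiv D_\Phi(\mu_1(T_1),\mu_2(T_1))$. Using (3) with $u=\mu_1$ and then with $u=\mu_2$, we obtain
$$R_1(\lambda_1,\lambda_2)=\mathbf{E}[\rho_1+D_2],\qquad R_1(\lambda_2,\lambda_1)=\mathbf{E}[\rho_2+D_1].\tag{6}$$
We have $|D_2|\le C|\Delta(T_2)|^2$ and $b\ge2\beta/(1+\beta)$. The first row therefore follows from Lemma 2(i), applied with $\min\{\beta,3\}$ in place of $\beta$. The second row follows from Lemma 2(iii).

*Bound for $R_2$.* Subtracting the two identities in (6) gives
$$2R_2(\lambda_1,\lambda_2)=\mathbf{E}[\rho_1-\rho_2]+\mathbf{E}[D_2-D_1].\tag{7}$$
Let $\Sigma\equiv\nabla^2\Phi(\mu_1(T_1))$. Since $\nabla^2\Phi$ is Lipschitz on $\mathcal{B}$ and the links are Lipschitz, Taylor's formula gives, for $i=1,2$,
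$$\left|D_i-\tfrac12\Delta(T_i)^\top\Sigma\Delta(T_i)\right|\le C(|\Delta(T_i)|+\eta)|\Delta(T_i)|^2\le C(|\Delta(T_2)|^3+\eta^3).$$
Also, $x^\top\Sigma x=(\Sigma_{11}-\Sigma_{12})x_1^2+(\Sigma_{22}-\Sigma_{12})x_2^2+\Sigma_{12}(x_1+x_2)^2$. It follows that
$$|D_2-D_1|\le C\sum_{\delta\in\mathcal{D}}\left\{|\delta(T_2)^2-\delta(T_1)^2|+|\delta(T_2)|^3\right\}+C\eta^3.\tag{8}$$
By (7), (8) and Lemma 2(ii), applied with $b$ in place of $\beta$, we get $|R_2|\le C\eta^b$. This settles the first row, and also the second row for $\beta\le2$.

Finally, let Assumption 3 hold with $\beta>2$, and put $r=\eta^{1/(1+\beta)}$. By Lemma 2(iii) and the convexity of $Q$, the right side of (8) is at most
$$C(\eta r^{2\beta-1}+r^{3\beta}+\eta^3)\le Cr^{3\beta}.$$
Because $\varphi'''$ is locally Lipschitz, $\nabla^2A_i(t)$ is a locally Lipschitz function of $V$ and of the derivatives of $\mu_i$ of orders $0,1,2$ at $t$. This function is the same for $i=1,2$. Hence $\nabla^2A_i$ is $(\min\{\beta,3\}-2)$-Hölder, and Lemma 2(iii) gives $|\nabla^2A_1-\nabla^2A_2|\le Cr^{\beta-2}$ on $Q$. The first property yields
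$$\left|\rho_i-\tfrac12h^\top\nabla^2A_i(T_1)h\right|\le C\eta^{\min\{\beta,3\}},\qquad i=1,2.$$
The second then yields $|\rho_1-\rho_2|\le C(\eta^2r^{\beta-2}+\eta^{\min\{\beta,3\}})\le Cr^{3\beta}$. By (7), $|R_2|\le C\eta^{3\beta/(1+\beta)}$. ■

**Proof of (ii):** It suffices to treat $k=1$, since we may append the same $k-1$ independent uniform coordinates to $X$ and to every index. We use the model of Example 1, changing $Z$ and $\varphi$ only in Case 5. In each case $\Lambda$ consists of all the indices constructed there, as the parameter $n$, $\theta$ or $\varepsilon$ varies. Their links satisfy Assumption 2 with a common $L$. All the indices are uniformly distributed except those built in Case 3, which are used only for the first row. Note that $\psi_\lambda=0$ whenever the link is constant.

*Case 1: the exponent $2\beta/(1+\beta)$ for $R_0$ and $R_1$.* Let $g_n(t)\equiv n^{-\beta}\cos(2\pi nt)/6$. Then $\|\lambda^{g_n}-\lambda^0\|_\infty\le n^{-1-\beta}$ and $R_0(\lambda^0,\lambda^{g_n})=n^{-2\beta}/72$. For $\beta>1$, $R_1$ takes the same value.

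*Case 2: the exponent $1$ for $R_0$.* Let $g(t)\equiv\cos(2\pi t)/6$ and $\theta\in[0,1]$. Then $\|\lambda^g-\lambda^{\theta g}\|_\infty\le1-\theta$ and $R_0(\lambda^{\theta g},\lambda^g)\ge(1-\theta)/72$.

*Case 3: the exponent $3/2$ for $R_1$.* For $\varepsilon\in(0,1/3]$, let $g(t)\equiv(\varepsilon/2-t)1\{t<\varepsilon\}$. Define $J(t)\equiv t/3$ for $t<\varepsilon$ and $J(t)\equiv(2+t)/3$ for $t\ge\varepsilon$. Take $\lambda_1=J\circ\lambda^0$ and $\lambda_2=J\circ\lambda^g$, whose densities are at most 3.

Since $G=0$ on $[\varepsilon,1]$, the maps $\lambda^g$ and $\lambda^0$ agree where $u\ge\varepsilon$, and both are below $\varepsilon$ elsewhere. Hence $\lambda_2-\lambda_1=(\lambda^g-\lambda^0)/3$, and (2) gives $\|\lambda_2-\lambda_1\|_\infty\le\varepsilon^2/4$.

Fix a smooth, compactly supported $\chi$ that equals 1 near $[0,1/9]$ and vanishes on $[2/3,\infty)$. The regressions of $W$ on $\lambda_1(X)$ and $\lambda_2(X)$ are $0$ and $(\varepsilon/2-3t)\chi(t)$, so Assumption 2 holds for every $\beta$. As $J$ is injective, it does not change $\Gamma$. Therefore $R_1(\lambda_1,\lambda_2)=\int g^2=\varepsilon^3/12$.

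*Case 4: the exponent $\beta$ for $R_2$.* Divide $[0,1]$ into $n$ equal cells, and let $m_n(u)$ be the midpoint of the cell containing $u$. On $S$, define $\lambda_1(u,w)\equiv u$ if $w<0$ and $\lambda_1(u,w)\equiv2m_n(u)-u$ if $w\ge0$. Off $S$, let $\lambda_1=0$. Then $\lambda_1(X)$ is uniform and independent of $W$, so its link is zero.

Let $\lambda_2=\lambda^{g_n}$ be as in Case 1, and put $T=\lambda_2(X)$. The primitive $G$ vanishes at the cell boundaries, so $T$ and $U$ lie in the same cell. Thus $\|\lambda_2-\lambda_1\|_\infty\le1/n$, and
$$h=2\{T-m_n(T)\}1\{W\ge0\}+O(n^{-1-\beta}),\qquad\psi_{\lambda_2}=2g_n'(T)\{W-g_n(T)\}.$$
The density of $(T,W)$ is $1/2+O(n^{-\beta})$, and $g_n'=O(n^{1-\beta})$. Integrating by parts on each cell, we get
$$\mathbf{E}[\psi_{\lambda_2}h]=\int_0^1g_n'(t)\{t-m_n(t)\}\,dt+O(n^{-2\beta})=\frac{n^{-\beta}}6+O(n^{-2\beta}).$$
Hence $R_2(\lambda_1,\lambda_2)=-n^{-\beta}/12+O(n^{-2\beta})$.

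*Case 5: the exponents $3\beta/(1+\beta)$ and $2$ for $R_2$.* Keep $Y=W$, but let $Z=1$, and let $\varphi(y)$ be $y^3$ or $|y|^3$. For smooth $g\in\mathcal{G}$ and the pair $(\lambda^0,\lambda^g)$, we have $h=-WG(T)$ and $\psi_{\lambda^g}=g'(T)\varphi''(g(T))\{W-g(T)\}$, where $T=\lambda^g(X)$. By (1),
$$\mathbf{E}[\psi_{\lambda^g}h]=-\int Gg'\varphi''(g)\left(\tfrac13-g^2\right).$$
For both choices of $\varphi$, a primitive of $\varphi''(y)(\frac13-y^2)$ is $\varphi'(y)(\frac13-\frac12y^2)$, and $y\varphi'(y)=3\varphi(y)$. Since $G'=3g$ and $G$ vanishes at the endpoints, integration by parts gives $\mathbf{E}[\psi_{\lambda^g}h]=\int\varphi(g)(3-\frac92g^2)$. As $R_0=\int\varphi(g)$, we obtain
$$R_2=-\frac12\int\varphi(g)+\frac94\int g^2\varphi(g).\tag{9}$$

For the second row, take $\varphi(y)=y^3$ and $g(t)=n^{-\beta}\{\cos(2\pi nt)+\cos(4\pi nt)\}/12$. The two indices are within $n^{-1-\beta}$ of each other, and $\int g^3=\frac34\,12^{-3}n^{-3\beta}$. By (9), $|R_2|\ge cn^{-3\beta}$ for large $n$.

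For the first row, take $\varphi(y)=|y|^3$ and the pair from Case 3. Here $h=0$ on $\{U\ge\varepsilon\}$. On $\{U<\varepsilon\}$, composition with $J$ multiplies $\psi$ by 3 and divides $h$ by 3. Since $G(0)=G(\varepsilon)=0$, the derivation of (9) applies on $[0,\varepsilon]$. It gives $R_2=-\varepsilon^4/64+O(\varepsilon^6)$, while the indices are within $\varepsilon^2/4$ of each other.

In each case, given a small $\eta$, choose the parameter so that the stated bound on the distance between the indices lies in $[c\eta,\eta]$. This yields the asserted lower bounds. ■

## 3 Appendix: Proof of Lemma 2

We need to bound the variation that a smooth function can accumulate where it is small relative to its gradient. Part (a) of the next lemma rests on a finite-difference form of the idea behind Kato's inequality. Part (b) also uses the following theorem of Tarama (2000); see Theorems A and 2.2 in Ghisi and Gobbino (2013).

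*Let $\gamma\in(0,1]$. Suppose that $v$ is differentiable on $[0,1]$, and that $v'$ is bounded by $M$ and $\gamma$-Hölder with constant $M$. Then every continuous $q$ with $|q|^{1+\gamma}=|v|$ is absolutely continuous, and $\int_0^1|q'|\le CM^{1/(1+\gamma)}$.*

Throughout, $\operatorname{sgn}(0)=0$.

**Lemma A1:** *Let $\delta\in\mathcal{H}(\beta,2L)$ and $r>0$.*

(a) *If $1<\beta\le2$, then $\int_Q|\nabla\delta|\,1\{|\delta|\le r|\nabla\delta|\}\le Cr^{\beta-1}$.*

(b) *If $1<\beta\le3$, then $\int_Q|\nabla\delta|\,1\{\delta^2\le r^{1+\beta}|\nabla\delta|\}\le Cr^{\beta-1}$.*

**Proof:** At each point, some coordinate $i$ satisfies $|\nabla\delta|\le\sqrt k|\partial_i\delta|$. So each integrand is at most $\sqrt k$ times the sum over $i$ of the same expression with $\partial_i\delta$ and $\sqrt kr$ in place of $\nabla\delta$ and $r$. By Fubini's theorem we may therefore assume that $k=1$. As $\delta'$ is bounded, we may also assume that $r\le1$.

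(a) Put $s=2r$. We have $|\delta(t\pm s)-\delta(t)\mp s\delta'(t)|\le Cs^\beta$. Together with the identity $|x+y|+|x-y|-2|x|=2(|y|-|x|)_+$, this gives
$$2\big(s|\delta'(t)|-|\delta(t)|\big)_+\le|\delta(t+s)|+|\delta(t-s)|-2|\delta(t)|+Cs^\beta.\tag{10}$$
Let $a(t)\equiv|\delta(t)|-|\delta(t-s)|$, so that $|a|\le Cs$. The second difference in (10) is $a(t+s)-a(t)$, and its integral over $[0,1]$ is
$$\int_1^{1+s}a-\int_0^sa\le Cs^2.$$
On $\{|\delta|\le r|\delta'|\}$, the left side of (10) is at least $2r|\delta'|$. Integrating (10) and dividing by $2r$ proves (a).

(b) The set $\{|\delta'|\le r^{\beta-1}\}$ contributes at most $r^{\beta-1}$. It remains to integrate $|\delta'|$ over
$$E\equiv\{t\in[0,1]:\delta(t)^2\le r^{1+\beta}|\delta'(t)|,\ |\delta'(t)|>r^{\beta-1}\}.$$
If $\beta\le2$, note that $|\delta|\le r|\delta'|$ on $E$, and apply (a).

Suppose that $2<\beta\le3$, and define $q\equiv\operatorname{sgn}(\delta')|\delta'|^{1/(\beta-1)}$ and $y\equiv2r^{\beta-1}q$. By Tarama's theorem with $v=\delta'$ and $\gamma=\beta-2$, the function $y$ is absolutely continuous, and
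$$\sup|y|+\int_0^1|y'|\le Cr^{\beta-1}.$$
On $E$ we have $|q|>r$. Since $\beta\le3$, it follows that on $E$,
$$\delta^2\le r^{1+\beta}|q|^{\beta-3}q^2\le r^{2\beta-2}q^2<y^2.$$

Now let $z\equiv(|\delta+y|-|\delta-y|)/2$. This function is absolutely continuous, and $|z|\le|y|$. With $\sigma_\pm\equiv\operatorname{sgn}(\delta\pm y)$, we have almost everywhere
$$z'=\tfrac12(\sigma_+-\sigma_-)\delta'+\tfrac12(\sigma_++\sigma_-)y'.$$
Because $y$ and $\delta'$ have the same sign, the first term is nonnegative, and it equals $|\delta'|$ where $|\delta|<|y|$. Therefore
$$\int_E|\delta'|\le z(1)-z(0)+\int_0^1|y'|\le Cr^{\beta-1}.\qquad\blacksquare$$

**Proof of Lemma 2:** We compare the links through test functions, a device also used for smooth calibration errors (see Błasiok et al. (2023)). Let $u$ be a bounded Borel function on $\mathbf{R}^k$. Since $\mathbf{E}[u(T_i)\{V-\mu_i(T_i)\}]=0$ for $i=1,2$,
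$$\mathbf{E}[u(T_2)\Delta(T_2)]=\mathbf{E}[\{u(T_2)-u(T_1)\}\{V-\mu_1(T_1)\}]+\mathbf{E}[u(T_2)\{\mu_1(T_1)-\mu_1(T_2)\}].$$
Writing $\delta_i\equiv\delta(T_i)$, we deduce that
$$|\mathbf{E}[u(T_2)\delta_2]|\le C\,\mathbf{E}|u(T_2)-u(T_1)|+C\eta\,\mathbf{E}|u(T_2)|.\tag{11}$$
Put $\xi\equiv|\nabla\delta(T_2)|$ and $b\equiv\min\{\beta,2\}$. Since $\delta\in\mathcal{H}(\beta,2L)$,
$$|\delta_2-\delta_1|\le\eta\xi+C\eta^b\le C\eta.\tag{12}$$

(i) Taking $u=\delta$ in (11) and using (12), we find a constant $C_1$ such that
$$\mathbf{E}\delta_2^2\le C_1\eta\,\mathbf{E}\xi+C_1\eta\,\mathbf{E}|\delta_2|+C\eta^b.$$
Pointwise,
$$C_1\eta\xi\le\tfrac14\delta_2^2+C_1\eta\xi\,1\{\delta_2^2\le4C_1\eta\xi\},\qquad C_1\eta|\delta_2|\le\tfrac14\delta_2^2+C\eta^2.$$
The density of $T_2$ is bounded, so Lemma A1(b) with $r^{1+\beta}=4C_1\eta$ yields
$$\tfrac12\mathbf{E}\delta_2^2\le C\eta\cdot\eta^{(\beta-1)/(1+\beta)}+C\eta^b\le C\eta^{2\beta/(1+\beta)}.$$

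(ii) Here $b=\beta$. We first use the possibly discontinuous test function $u=\operatorname{sgn}(\delta)|\nabla\delta|$. It satisfies
$$|u(T_2)-u(T_1)|\le C\eta^{\beta-1}+2\xi\,1\{\operatorname{sgn}\delta_1\ne\operatorname{sgn}\delta_2\}.$$
If the signs differ, then $|\delta_2|\le|\delta_2-\delta_1|\le\eta\xi+C\eta^\beta$. In that case either $\xi\le\eta^{\beta-1}$ or $|\delta_2|\le C\eta\xi$. Lemma A1(a) and the bound on the density of $T_2$ therefore give $\mathbf{E}|u(T_2)-u(T_1)|\le C\eta^{\beta-1}$. By (11),
$$\mathbf{E}[|\delta_2|\xi]\le C\eta^{\beta-1}.$$
Combining this with (12), we obtain
$$\mathbf{E}[(|\delta_1|+|\delta_2|)|\delta_2-\delta_1|]\le2\eta\,\mathbf{E}[|\delta_2|\xi]+C\eta^\beta+C\eta^2\le C\eta^\beta.\tag{13}$$
This bounds $\mathbf{E}|\delta_2^2-\delta_1^2|$.

Next take $u=\delta|\delta|$, for which $|u(T_2)-u(T_1)|\le(|\delta_1|+|\delta_2|)|\delta_2-\delta_1|$. Part (i) implies that $\mathbf{E}\delta_2^2\le C\eta$. Hence (11) and (13) give
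$$\mathbf{E}|\delta_2|^3\le C\eta^\beta+C\eta\,\mathbf{E}\delta_2^2\le C\eta^\beta.$$

(iii) Put $r=\eta^{1/(1+\beta)}\le1$. Fix $t_0\in Q$ and a closed cube $Q_r\subset Q$ of side $r$ that contains $t_0$. Let $p$ be the Taylor polynomial of $\delta$ at $t_0$, of the largest degree strictly below $\beta$. Then $|\delta-p|\le Cr^\beta$ on $Q_r$.

Define $N\equiv\sup_{Q_r}|p|$ and $\chi(t)\equiv\operatorname{dist}(t,\mathbf{R}^k\setminus Q_r)/r$. By scaling and the equivalence of norms on polynomials of bounded degree,
$$\sup_{Q_r}|\partial^\nu p|\le CNr^{-|\nu|},\qquad\int p^2\chi\ge cN^2r^k.\tag{14}$$
The function $u=p\chi$ vanishes off $Q_r$, is bounded by $N$, and has Lipschitz constant at most $CN/r$. Since $P\{T_i\in Q_r\}\le\bar cr^k$ for $i=1,2$, the right side of (11) is at most $CN\eta r^{k-1}=CNr^{\beta+k}$. On the other hand, Assumptions 1(i) and 3 and (14) give
$$\mathbf{E}[u(T_2)\delta_2]\ge cN^2r^k-CNr^{\beta+k}.$$
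Thus $N\le Cr^\beta$. By (14), $|\partial^\nu\delta(t_0)|=|\partial^\nu p(t_0)|\le Cr^{\beta-|\nu|}$ for $|\nu|<\beta$. ■
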